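# Convergence and chaos in a mean field game of firm-level innovation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge spillovers tie the research of each sector to the productivity of the others. Barker, Degond, Martin and Muûls model this by a stationary mean field game on a network. We ask whether their economy, with its price index held fixed, actually settles at a steady state. It does if the returns to labour satisfy $\gamma\le 1/2$: on every network, however strong its links, all time-dependent equilibria converge exponentially to one steady state. For general firm-level parameters we prove a dichotomy. Either every network has exactly one steady state, or every $C^1$ vector field on a ball is reproduced, up to an arbitrarily small error, by small and slow movements of sector productivities on a suitable network. In the second case there are periodic and chaotic equilibria. A single elasticity decides between the two cases. As $\gamma\to1$, the second occurs below an explicit critical wage and the first above it.

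## 1. Introduction

A firm that expects to receive knowledge from other sectors will change its own research today. Its decision affects the productivity of its sector later on, and hence the knowledge that others can expect. A spillover network therefore carries feedback both forwards and backwards in time. Comparing steady states is informative about the long run only if this feedback dies out.

Barker, Degond, Martin and Muûls [3] introduced a mean field game (MFG) in which spillovers enter the drift of each firm's productivity through a network of sectors. They proved that a steady state exists and is unique under weak coupling, and they used it to describe the long run. They did not analyse time-dependent equilibria. Since every spillover is non-negative, one might expect these always to settle down.

Convergence in MFGs is known under Lasry–Lions monotonicity [5], for mild violations of it [9], and for small interactions [6]. These results do not cover a strong, non-symmetric coupling through the drift. Oscillating and periodic solutions have been constructed for non-monotone costs [7, 8]. In optimal growth, arbitrary dynamics can be obtained by choosing the payoff and the discount factor [4]. For forward equations, Poláčik [12] developed the realisation of vector fields on invariant manifolds, and Vakulenko [14] applied it to Hopfield networks and reaction–diffusion systems.

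In this paper the price index is fixed, as in the theorems of [3]. We prove convergence on every network when $\gamma\le1/2$, which includes the baseline value of $\gamma$ in [3]. We then show that firm-level parameters which allow two steady states on some network allow, approximately, all finite-dimensional dynamics on other networks. This happens for low wages when $\gamma$ is close to one.

The convergence proof uses a squeezing scheme like that of small-gain theorems [2], measured in Thompson's metric [13]. The new ingredient is an enclosure for the drift of a forward-looking firm, whose research need not increase with its spillovers. The second result follows the realisation method of [12, 14]. Here each node is a given forward–backward PDE system, only non-negative weights may be chosen, and the criterion obtained is necessary and sufficient.

Section 2 sets up the model. Section 3 states the results and proves convergence. Section 4 proves the dichotomy and finds the critical wage, and Section 5 lists what remains open. The invariant manifold theorems we use are stated in Appendix A.

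## 2. Model development

### 2.1. The time-dependent model

**Firms.** There are $L$ sectors. A firm in sector $\ell$ hires labour $h\ge0$, and its productivity follows
$$dZ=(h^\gamma+k_\ell(t))\,dt+\sigma\,dW_t,$$
with reflection at $0$ and $\bar z$. It maximises $\mathbb E\int_0^\infty e^{-\rho t}(B^{1-\alpha}Z^\alpha-wh)\,dt$. We call $\alpha,\gamma\in(0,1)$ and $\rho,\sigma,w,\bar z,B>0$ the *firm-level parameters*. They are the same in all sectors.

**Spillovers.** If $M_\ell(t)$ is the average productivity of sector $\ell$, then $k(t)=SM(t)$. In [3] each entry of $S$ is a sector share times a link intensity, so any non-negative square matrix can occur. We call such a matrix a *network*.

### 2.2. The scaled system

Let $q=\gamma/(1-\gamma)$. We measure productivity in units of $\bar z$, time in units of $2\bar z^2/\sigma^2$, and value in units of $(w\bar z/\gamma)(\sigma^2/2\bar z)^{1/q}$. This multiplies $\rho$ and $S$ by $2\bar z^2/\sigma^2$, and we keep their names. With $x^\pm=\max(\pm x,0)$, put
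$$g(p)=(p^+)^q,\quad H(p)=\frac{(p^+)^{q+1}}{q+1},\quad R(z)=\beta z^\alpha,\quad \beta=\frac\gamma w\Big(\frac{2\bar z}{\sigma^2}\Big)^{1/\gamma}B^{1-\alpha}\bar z^\alpha .$$
The Hamilton–Jacobi–Bellman (HJB) and Fokker–Planck equations on $(0,1)$ are
$$\begin{aligned}&-\partial_tV_\ell-V_\ell''+\rho V_\ell-k_\ell V_\ell'-H(V_\ell')=R,\\ &\partial_tm_\ell-m_\ell''+(b_\ell m_\ell)'=0,\qquad b_\ell=k_\ell+g(V_\ell'),\\ &k=SM,\qquad M_\ell=\textstyle\int_0^1zm_\ell\,dz,\end{aligned}\tag{2.1}$$
with $V_\ell'=0$ and $m_\ell'=b_\ell m_\ell$ at $z=0,1$.

We work with $p=V'$ and $U=\int_0^zm$, and omit the sector index where possible. These satisfy
$$\mathcal N_k[p]:=-\partial_tp-p''+\rho p-(k+g(p))p'-R'=0,\qquad p|_{z=0,1}=0,\tag{2.2}$$
$$\partial_tU-U''+bU'=0,\qquad U|_{z=0}=0,\quad U|_{z=1}=1,\tag{2.3}$$
and $M=1-\int_0^1U$. Conversely, $V=v(t)+\int_0^zp$, where $v$ is the bounded solution of $-\dot v+\rho v=p'(t,0)$.

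## 3. The MFG model

### 3.1. Problem formulation

**Definition 3.1.** An *equilibrium* is a weak solution of (2.1) for $t\ge0$ with the following properties. The functions $V_\ell,V_\ell'$ are bounded. The functions $\partial_tV_\ell,V_\ell'',m_\ell'$ are square integrable on bounded time intervals. Each $m_\ell$ is a continuous curve of probability densities in $L^2(0,1)$. A *steady state* is an equilibrium that does not depend on $t$.

For a constant $k\ge0$, equations (2.2) and (2.3) have a unique stationary solution $(p^k,U^k)$. Its drift is $b^k=k+g(p^k)$ and its density is $m^k\propto\exp\int_0^zb^k$. Define
$$f(k)=\int_0^1zm^k\,dz,\qquad \mathcal E=\sup_{k>0}\frac{k|f'(k)|}{f(k)} .$$
We have $1/2\le f\le1$ because $m^k$ is increasing, and Proposition 4.1 shows that $f$ is analytic. Steady states correspond to solutions of $k_\ell=\sum_{\ell'}S_{\ell\ell'}f(k_{\ell'})$, and one exists by Brouwer's theorem [3]. The elasticity $\mathcal E$ depends only on the firm-level parameters.

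**Definition 3.2.** The firm-level parameters are *universal* if the following holds for every $d\ge1$, every $C^1$ vector field $X$ on the closed unit ball $K\subset\mathbb R^d$, and every $\varepsilon>0$. There are a network with $L\ge d$, a vector field $\tilde X$ with $\|\tilde X-X\|_{C^1(K)}<\varepsilon$, constants $\tau>0$, $\delta\ne0$, $a\in\mathbb R^d$, and a continuous map $\Gamma$ from $K$ to states $(p_\ell,U_\ell)_{\ell=1}^L$, such that

1. in the state $\Gamma(x)$ we have $M_i=a_i+\delta x_i$ for $i=1,\dots,d$;
2. $t\mapsto\Gamma(x(\tau t))$ is an equilibrium whenever $x:[0,\infty)\to K$ solves $\dot x=\tilde X(x)$.

**Theorem 3.3.** *Let $\gamma\le1/2$. Every network has a steady state $(\bar p_\ell,\bar U_\ell)_\ell$ such that all its equilibria satisfy*
$$\max_\ell\big(\|p_\ell(t)-\bar p_\ell\|_\infty+\|U_\ell(t)-\bar U_\ell\|_\infty\big)\le Ce^{-ct}.$$
*The constants $C,c>0$ depend only on $\beta$, $\gamma$ and the largest row sum of $S$.*

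**Theorem 3.4.** *For any firm-level parameters, the following are equivalent:*

1. *some network has more than one steady state;*
2. *$\mathcal E>1$;*
3. *the parameters are universal.*

*In that case there are networks with arbitrarily many steady states, networks with non-constant periodic equilibria, and networks with a compact invariant set of equilibria of positive topological entropy.*

To see when this happens, let $\varphi^k$ solve the linear problem
$$-\varphi''+\rho\varphi-k\varphi'=\alpha z^{\alpha-1},\qquad\varphi(0)=\varphi(1)=0,$$
and put $w_c=2\sigma^{-2}\bar z^{1+\alpha}B^{1-\alpha}\sup_{k\ge0}\max_z\varphi^k$. In the original units, $w_c$ is the supremum of the marginal value of productivity for a firm that never hires and receives a constant spillover.

**Theorem 3.5.** *Fix all the original firm-level parameters except $\gamma$. If $w<w_c$, then $\mathcal E>1$ for all $\gamma$ sufficiently close to $1$. If $w>w_c$, then $\mathcal E<1$ for all $\gamma$ sufficiently close to $1$.*

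*Proof outline.* For Theorem 3.3, suppose future spillovers vary by at most a factor $\Lambda$. We show that the drift then lies within a factor $\Lambda$ of a stationary drift. Average productivity, and hence the spillovers, must eventually vary by at most about $\Lambda^\theta$, with $\theta<1$.

For Theorem 3.4, an elasticity above one lets us build feedback loops of gain exactly one, with weight to spare. Each loop supplies a slow variable. The spare weight couples these variables, and pairs of identical sectors produce couplings of either sign.

For Theorem 3.5, we show that research stops abruptly at a critical spillover as $\gamma\to1$. The full proofs follow.

### 3.2. Convergence to the steady state

#### Barriers for the HJB equation

**Lemma 3.6.** *Let $k(t)$ be bounded and let $I\subset(0,1)$ be an interval. Let $u,v$ be bounded on $[t_0,\infty)\times I$ and belong to $L^2_{\rm loc}(H^1(I))$, with time derivatives in $L^2_{\rm loc}(H^{-1}(I))$. If $\mathcal N_k[u]\le0\le\mathcal N_k[v]$ and $u\le v$ at the ends of $I$, then $u\le v$.*

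*Proof.* The difference $W=u-v$ satisfies $-\partial_tW-W''+\rho W-(\tilde bW)'\le0$ for a bounded $\tilde b$. Test this with $\min(W^+/\epsilon,1)$. The terms with space derivatives give
$$\frac1\epsilon\int_{\{0<W<\epsilon\}}(W'^2+\tilde bWW')\ge-\frac\epsilon4\|\tilde b\|_\infty^2 .$$
Letting $\epsilon\to0$, we get $\frac d{dt}\int W^+\ge\rho\int W^+$. Since $W$ is bounded, $W^+=0$. ∎

Comparison with $0$ and $\int_z^1R$ shows that $0\le p\le\beta$ in every equilibrium.

**Proposition 3.7.** *For any $\gamma\in(0,1)$ and $a,c\ge0$ there is a solution $P=P^{a,c}\in W^{2,1}(0,1)$ of*
$$-P''+\rho P-g(P)P'-a(P')^++c(P')^-=R',\qquad P(0)=P(1)=0.$$
*It is positive in $(0,1)$, $P'(1)<0$, and $\{P'>0\}=[0,z^*)$ for some $z^*\in(0,1)$. On $[0,z^*]$ it is concave and*
$$P'\ge a\,(P(z^*)-P).\tag{3.1}$$
*Moreover $P^{k,k}=p^k$, and*
$$kp^k\le\beta,\qquad-2\beta\le(p^k)'\le\beta.\tag{3.2}$$

*Proof.* Invert $\rho-\partial_z^2$ to obtain a compact fixed point problem in $C^1[0,1]$. A solution at homotopy parameter $s\in[0,1]$ satisfies $-P''+\rho P-\tilde bP'=sR'$, where $0\le\tilde b\le g(P)+a+c$. The maximum principle gives $0\le P\le\int_z^1R\le\beta$. This bounds $\tilde b$ and hence $P'$, so Schaefer's theorem gives a solution at $s=1$. The strong maximum principle and Hopf's lemma give $P>0$ inside and $P'(0)>0>P'(1)$.

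Let $G=\exp\int_0^z\tilde b$, so that $(GP')'=G(\rho P-R')$. On a component of $\{P'>0\}$ the function $\rho P-R'$ is strictly increasing. It is non-positive at the right endpoint, where $GP'$ falls to zero. Thus $GP'$ is strictly decreasing on the component, and cannot vanish at its left endpoint. The only component is therefore $[0,z^*)$. On it $P''+aP'\le0$, which gives concavity and, by integration, (3.1).

Lemma 3.6 gives $P^{k,k}=p^k$. For $p=p^k$, the function $p'+kp+H(p)+R$ has derivative $\rho p\ge0$ and boundary values $p'(0)>0$ and $p'(1)+\beta<\beta$. So it takes values in $[0,\beta]$. Evaluating it at $z^*$ shows that $kp+H(p)\le\beta$ everywhere, and (3.2) follows. ∎

**Proposition 3.8.** *Let $\gamma\le1/2$, $a\ge0$ and $\Lambda\ge1$. Suppose that $a\le k(t)\le\Lambda a$ for $t\ge t_0$, and that $p$ solves (2.2) in the class of Lemma 3.6. Then*
$$\Lambda^{-1}b^a(z)\le k(t)+g(p(t,z))\le\Lambda\, b^a(z)\qquad(t\ge t_0).$$

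*Proof.* Put $c=\Lambda a$ and $\Delta=c-a$. If $\Delta=0$ then $p=p^a$, so assume $\Delta>0$. Let $P=P^{c,a}$ and $Q=P^{a,c}$. For $k\in[a,c]$,
$$\mathcal N_k[P]=(c-k)(P')^++(k-a)(P')^-\ge0,$$
$$\mathcal N_k[Q]=(a-k)(Q')^++(k-c)(Q')^-\le0 .$$
By Lemma 3.6, each of $p$, $p^a$ and $p^c$ lies between $Q$ and $P$.

*Step 1: $P\le\Lambda p^a$.* Let
$$J=(P-p^a)'+a(P-p^a)+H(P)-H(p^a).$$
Then $J'=\rho(P-p^a)-\Delta(P')^+\ge-\Delta(P')^+$ and $J(1)\le0$. On the interval $[0,z^*]$ where $P$ increases, (3.1) gives
$$(P-p^a)'\le J\le\Delta\,(P(z^*)-P)\le(\Delta/c)P'.$$
Hence $P'\le\Lambda(p^a)'$ and $P\le\Lambda p^a$ there. On $(z^*,1)$,
$$\mathcal N_a[P/\Lambda]=\Lambda^{-1}\big(g(P)-g(P/\Lambda)\big)P'-(1-\Lambda^{-1})R'\le0,$$
so Lemma 3.6 extends the inequality to $[0,1]$.

*Step 2: $p^c\le\Lambda Q$.* Now let $J=(p^c-Q)'+c(p^c-Q)+H(p^c)-H(Q)$. Again $J'\ge-\Delta(Q')^+$ and $J(1)\le0$. Where $Q$ increases, we obtain $(p^c-Q)'\le(\Delta/a)Q'$ and so $p^c\le\Lambda Q$. On the remaining interval,
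$$\mathcal N_c[\Lambda Q]=(\Lambda-1)R'+\Lambda\big(g(Q)-g(\Lambda Q)\big)Q'\ge0,$$
and Lemma 3.6 applies.

*Step 3: $b^a\le b^c$.* Let $F(x)=(x^q+\Delta)^{1/q}$. Since $q\le1$, its derivative $(1+\Delta x^{-q})^{1/q-1}$ is non-increasing and at least one. In particular $F\ge xF'$. Because $a+g(F(p^c))=b^c$, we have
$$\mathcal N_a[F(p^c)]=(F'-1)R'+\rho(F-p^cF')-F''\,((p^c)')^2\ge0$$
in $(0,1)$, with $F$ and its derivatives evaluated at $p^c$. Near both endpoints $F(p^c)>p^a$. Lemma 3.6 on a compact subinterval gives $p^a\le F(p^c)$, which is the claim.

Using $q\le1$ once more, we conclude that
$$k+g(p)\le\Lambda a+\Lambda^qg(p^a)\le\Lambda b^a,\qquad k+g(p)\ge\frac c\Lambda+\frac{g(p^c)}{\Lambda^{q}}\ge\frac{b^c}\Lambda\ge\frac{b^a}\Lambda .\qquad∎$$

#### The stationary Fokker–Planck equation

Let $b\ge0$ be continuous on $[0,1]$. Let $m\propto\exp\int_0^zb$ be its stationary density, with distribution function $U$ and mean $M\ge1/2$. Define
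$$\psi(z)=\frac1{m(z)}\int_0^z(M-y)m(y)\,dy .$$
Then $\psi$ vanishes at both ends. Since $m$ is non-decreasing,
$$0\le\psi\le(M-z/2)\,U/m.\tag{3.3}$$

**Proposition 3.9.** *Suppose that $b(z)/z$ is non-increasing, and let $M(\lambda)$ be the stationary mean for the drift $\lambda b$, where $\lambda>0$. Then*
$$\frac{\lambda M'(\lambda)}{M(\lambda)}\le\frac12-\frac14e^{-\lambda\|b\|_\infty}.$$

*Proof.* We may take $\lambda=1$. It suffices to show that $\psi\le(1-z^2)/4$. Indeed, $m(0)\ge e^{-\|b\|_\infty}$ and $M\le1$, and we would have
$$M'(1)=\int(z-M)m\log m=\int\psi m'\le\int\frac{1-z^2}4\,m'=\frac M2-\frac{m(0)}4 .$$

Let $W=m(1-z^2-4\psi)$. Then $W(0)>0$, $W(1)=0$ and
$$W'=m\big[b(1-z^2)-2(2M-z)\big].$$
Suppose that $W$ has a negative minimum at $x\in(0,1)$. Then
$$s:=xb(x)=\frac{2x(2M-x)}{1-x^2}>0 .\tag{3.4}$$

We first show that $s\le1.7$. For $z\ge x$ we have $W'\le m\chi$, where
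$$\chi(z)=\frac{b(x)}x\,z(1-z^2)-2(2M-z).$$
This function is concave and vanishes at $x$. So, for some $y\in[x,1]$, it is non-negative on $[x,y]$ and non-positive on $[y,1]$. Therefore
$$0<-W(x)\le m(y)\int_x^1\chi=m(y)\,\frac{1-x}{2x}\big[2x(1-x)-(2M-x)(3x-1)\big].$$
If $x\ge0.439$, this and (3.4) give $s\le4x^2/((3x-1)(1+x))\le1.7$, because $11x^2+34x-17\ge0$. If $x\le0.439$, then $s\le2x(2-x)/(1-x^2)\le1.7$, because $3x^2-40x+17\ge0$.

For $z\le x$ we have $b(z)\ge b(x)z/x$. Hence
$$\frac{b(x)U(x)}{m(x)}\le s\int_0^1e^{-s(1-y^2)/2}\,dy=2r\mathsf D(r),\qquad r=\sqrt{s/2}<0.922,$$
where $\mathsf D(r)=e^{-r^2}\int_0^re^{y^2}dy$ is Dawson's integral. This increases up to its maximum at $r=0.9241\ldots$ [1, Section 7.1], and $\mathsf D'=1-2r\mathsf D$. So $2r\mathsf D(r)\le1$. By (3.3) and (3.4),
$$\psi(x)\le\frac{M-x/2}{b(x)}=\frac{1-x^2}4,$$
which contradicts $W(x)<0$. ∎

For $\gamma\le1/2$ the proposition applies to each $b^a$, since this drift is non-negative, concave on $[0,z^*]$ and non-increasing on $[z^*,1]$.

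#### The squeezing argument

*Proof of Theorem 3.3.* We use the following consequence of the parabolic maximum principle. Suppose that $b\ge0$ is bounded, $\partial_tW-W''+bW'\le0$, and $W=0$ at $z=0,1$. Then, for $\delta\ge0$,
$$W(t,\cdot)\le\delta\quad\Longrightarrow\quad W(t+s,\cdot)\le2\delta e^{-s}.\tag{3.5}$$
A suitable barrier is $2\delta e^{-s}\sin(\pi(1+2z)/6)$.

Fix a steady state, marked by bars, and any equilibrium. Applying (3.5) to $U_\ell-z$ gives $M_\ell(t)\ge1/3$ for $t\ge3$. For such $t$, consider the sets $\{M_\ell(t'):t'\ge t\}\cup\{\bar M_\ell\}$. Let $\Lambda(t)\le3$ be the largest, over $\ell$, of the ratios of supremum to infimum. Put
$$D(t)=\log\Lambda(t),\qquad d(t)=\max_\ell\sup_{t'\ge t}\|U_\ell(t')-\bar U_\ell\|_\infty .$$

Fix $t\ge3$ and $\ell$, and write $\Lambda=\Lambda(t)$. Since $S\ge0$, the values $\bar k_\ell$ and $k_\ell(t')$, $t'\ge t$, lie in an interval $[a,\Lambda a]$. Here $a$ is at most the largest row sum $\|S\|$. By Proposition 3.8, both $\bar b_\ell$ and $b_\ell$ lie between $\Lambda^{-1}b^a$ and $\Lambda b^a$ from time $t$ onwards.

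Let $U^\pm$ and $M^\pm$ be the stationary distribution functions and means for the drifts $\Lambda^{\pm1}b^a$. The density ratios are monotone, so $U^+\le\bar U_\ell\le U^-$. Both $U^+-U_\ell$ and $U_\ell-U^-$ satisfy the hypotheses of (3.5) with $\delta=d(t)$. Hence
$$U^+-2d(t)e^{-s}\le U_\ell(t+s)\le U^-+2d(t)e^{-s}.$$
The explicit densities give $\|U^+-U^-\|_\infty\le CD(t)$. Integrating Proposition 3.9 over $[\Lambda^{-1},\Lambda]$ gives
$$\log(M^+/M^-)\le\theta D(t),\qquad\theta=1-\tfrac12e^{-3(\|S\|+\beta^q)}<1 .$$
Since $M^\pm\ge1/2$ and $d\le1$, we obtain for $s\ge3$
$$D(t+s)\le\theta D(t)+Ce^{-s}d(t),\qquad d(t+s)\le CD(t)+2e^{-s}d(t).$$
For a large fixed $s$, the matrix of this system has spectral radius below one. The non-increasing functions $D$ and $d$ therefore decay exponentially.

Finally, $|k_\ell-\bar k_\ell|$ and $\|b_\ell-\bar b_\ell\|_\infty$ are at most $CD(t)$. So is $\|p_\ell-\bar p_\ell\|_\infty$, because $p=(b-k)^{1/q}$ and $q\le1$. All the constants depend only on $\beta$, $q$ and $\|S\|$. ∎

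## 4. Network and parameter effects

In this section $\gamma\in(0,1)$ is arbitrary.

### 4.1. Spillover network effects

#### The response of one sector

Let $\vartheta=\min(\alpha,q,1/4)$, and on $(0,1)$ set
$$\mathcal Z=H^2\cap H^1_0,\qquad\mathcal Y=H^{\vartheta/2},\qquad\mathcal X=L^2 .$$
Then $\mathcal Z\subset C^{1,\vartheta}$ and $C^\vartheta\subset\mathcal Y$. Fix $k\ge0$ and write $p,b,m,U$ for the stationary solution.

Since $p\in C^{1,\alpha}$ is positive with simple zeros at the ends, $u\mapsto u/p$ is bounded from $\mathcal Z$ to the Banach algebra $C^\vartheta$. Thus $u\mapsto g(p+u)=g(p)(1+u/p)^q$ is analytic from a neighbourhood of $0$ in $\mathcal Z$ to $C^\vartheta$.

Under the spillover $k+\kappa(t)$, the deviation $y=(u,v)\in\mathcal Z^2$ from $(p,U)$ therefore satisfies
$$\dot y=\mathcal Ly+\kappa\mathfrak b+\mathcal Q(y,\kappa).\tag{4.1}$$
Here $\mathcal Q$ is analytic near $0$ with values in $\mathcal Y^2$ and begins with quadratic terms, and
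$$\mathcal L(u,v)=\big((A+\rho)u,\ -A^*v-mg'(p)u\big),\qquad\mathfrak b=(-p',-m),$$
$$Au=-u''-(bu)',\qquad A^*v=-v''+bv' .$$
The deviation of average productivity is $\mathcal My=-\int v$.

The operator $-A^*$ generates a positive, exponentially decaying semigroup. The operator $A:\mathcal Z\to\mathcal X$ is its formal adjoint and a compact perturbation of $-\partial_z^2$. By duality and the Fredholm alternative, $A+\lambda$ is invertible for $\operatorname{Re}\lambda\ge0$, and
$$|(A+\lambda)^{-1}u|\le A^{-1}|u|\quad\text{pointwise.}\tag{4.2}$$
So $\mathcal L$ has no imaginary spectrum. For $\lambda\in i\mathbb R$, put $\psi_\lambda=(A+\lambda)^{-1}1$ and $r_\lambda=(A+\rho-\lambda)^{-1}p'$. The transfer function of the sector is
$$T_k(\lambda)=\mathcal M(\lambda-\mathcal L)^{-1}\mathfrak b=\int m\,\psi_\lambda\,(1+g'(p)r_\lambda).\tag{4.3}$$
It is analytic near $i\mathbb R$, and so is $D_k(\lambda)=(T_k(0)-T_k(\lambda))/\lambda$.

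Integrating $A\psi_0=1$ shows that $\psi_0$ is the function $\psi$ of (3.3). We also have $U\le m$ and $kU\le\int_0^zbm\le m$. With (3.2), (3.3) and (4.2), this gives
$$\psi\le1,\qquad k\psi\le f(k)-z/2,\qquad|r_0|\le2\beta\psi.\tag{4.4}$$

**Proposition 4.1.** *The following hold.*

1. *$f$ is analytic and $f'(k)=T_k(0)$.*
2. *$\lambda T_k(\lambda)\to1$ as $\lambda\to\pm i\infty$.*
3. *$f'(k)\to0$ as $k\to\infty$. For each $\omega_1>0$ and all large $k$, $D_k$ has no zero on $i[-\omega_1,\omega_1]$.*

*Proof.* Property (1): Apply the analytic implicit function theorem to the stationary form of (4.1), and use uniqueness of stationary solutions.

Property (2): Since $1,p'\in\mathcal Y$, Lemma A.2 gives $\psi_\lambda,r_\lambda\to0$ in $\mathcal Z$. Hence $\lambda\psi_\lambda=1-A\psi_\lambda\to1$ in $L^2$, and $\lambda T_k\to\int m=1$.

Property (3): By (3.2), for large $k$,
$$-(p'+bp)'=R'-\rho p-qg(p)p'\ge\alpha\beta/2 .$$
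So for $W=p-\alpha\beta\psi/2$ the function $(mW)'/m=W'+bW$ is non-increasing. As $mW$ vanishes at both ends, $W\ge0$. It follows that
$$g'(p)\psi\le\epsilon_k:=\frac{2q}{\alpha\beta}\Big(\frac\beta k\Big)^q\to0 .$$
By (4.3) and (4.4), $|f'(k)|\le(1+2\beta\epsilon_k)/k\to0$.

Let $\chi=A^{-1}\psi$, which is non-negative and not identically zero. From $\psi\le1/k$ we get $\chi\le\psi/k$, and then $A^{-1}\chi\le\chi/k$. The resolvent identity and (4.2) give
$$\Big|\frac{\psi_0-\psi_\lambda}\lambda\Big|\le\chi,\qquad\Big|\frac{\psi_0-\psi_\lambda}\lambda-\chi\Big|\le\frac{|\lambda|}k\chi,\qquad\Big|\frac{r_0-r_\lambda}\lambda\Big|\le2\beta\chi .$$
Insert these bounds and $|\psi_\lambda|\le\psi$ into
$$D_k(\lambda)=\int m\Big[\frac{\psi_0-\psi_\lambda}\lambda\,(1+g'(p)r_0)+g'(p)\psi_\lambda\,\frac{r_0-r_\lambda}\lambda\Big].$$
We obtain $|D_k(\lambda)-\int m\chi|\le(|\lambda|/k+4\beta\epsilon_k)\int m\chi$, which proves the claim. ∎

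#### A feedback loop of gain one

Given levels $k_1,k_2$, we use the subscript $j$ for objects evaluated at $k_j$.

**Proposition 4.2.** *Suppose $\mathcal E>1$. There are $0<k_1<k_2$, real numbers $c_j$, and $d_j\ge|c_j|$, such that*

1. *$f_1'f_1''\ne0$ and $d_1f_1+d_2f_2<k_1$;*
2. *for $\Theta=c_1T_1+c_2T_2$, the only zero of $1-\Theta$ on $i\mathbb R$ is a simple zero at $0$;*
3. *for $\Xi=d_1T_1+d_2T_2$, we have $\inf_{i\mathbb R}|1-\Xi|>0$.*

*Proof.* The function $f$ is analytic, bounded and non-constant, so the zeros of $f''$ are isolated. Choose $k_1$ with $k_1|f_1'|>f_1$ and $f_1''\ne0$. Choose $\omega_1$ so that $|f_1'-T_1(i\omega)|\ge|f_1'|/2$ for $|\omega|\ge\omega_1$. By Proposition 4.1 there is $k_2>k_1$ with $f_2'\ne f_1'$ and with $D_2\ne0$ on $i[-\omega_1,\omega_1]$.

As $\omega\to\infty$,
$$\omega^2\operatorname{Im}\big(D_1(i\omega)\overline{D_2(i\omega)}\big)=\frac{f_2'-f_1'+o(1)}\omega .$$
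This real analytic function is therefore not identically zero. Hence $D_1/D_2$ takes only finitely many real values on $i[-\omega_1,\omega_1]$, and $D_1+sD_2$ has no zero there for small $s>0$. For small $s$ it has none on the rest of the axis either, by the choice of $\omega_1$ and the boundedness of $T_2$.

Put $(c_1,c_2)=(1,s)/(f_1'+sf_2')$. Then $1-\Theta=c_1\lambda(D_1+sD_2)$, which gives (2). For small $s$ we also have $|c_1|f_1+|c_2|f_2<k_1$.

By Proposition 4.1(2), $|c_1|T_1+|c_2|T_2$ tends to zero along $i\mathbb R$ and is not identically real there. So it takes only countably many real values. Take $d_j=\nu|c_j|$, where $\nu>1$ is close to $1$ and $1/\nu$ is not one of those values. This gives (1) and (3). ∎

#### Construction of the network

Fix $n\ge1$. The network has $4n+1$ sectors. Sector $0$ receives no spillovers and stays at its steady state, with average productivity $f(0)$. The others are labelled $(i,j,\pm)$, with $1\le i\le n$ and $j\in\{1,2\}$. Define $e_{ij}$ and $o_{ij}$ by writing their average productivities as
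$$M_{ij}^\pm=f_j+e_{ij}\pm o_{ij}.$$
For $\eta>0$ and real $n\times n$ matrices $\mu,N$, prescribe the spillovers
$$\begin{aligned}k_{ij}^\pm&=k_j+\kappa_i^e\pm\kappa_i^o,\\ \kappa_i^e&=d_1e_{i1}+d_2e_{i2}+\eta\sum_{i',j'}e_{i'j'},\\ \kappa_i^o&=c_1o_{i1}+c_2o_{i2}+\sum_{i'}\big[\mu_{ii'}o_{i'1}+N_{ii'}(e_{i'1}-f_1'\kappa^e_{i'})\big].\end{aligned}\tag{4.5}$$

These are affine functions of the average productivities. When $\mu=N=0$, every coefficient is at least $\eta/2$, and the constant term is
$$k_j-d_1f_1-d_2f_2-n\eta(f_1+f_2).$$
Fix $\eta$ so small that this is positive and $n\eta|T_1+T_2|<|1-\Xi|$ on $i\mathbb R$. For small $\mu$ and $N$, all coefficients and constant terms remain positive. We supply the constant terms by links from sector $0$. Thus (4.5) defines a network.

Let $\xi_i=(M_{i1}^+-f_1)/f_1'$ and $\xi^{\circ2}=(\xi_1^2,\dots,\xi_n^2)$. We write $\mathcal O(j)$ for terms of order at least $j$ in $(\xi,\mu)$.

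**Proposition 4.3.** *There are non-zero constants $a_1,a_2$ with the following property. For each small $N$ and all sufficiently small $\mu$, the MFG on the network (4.5) has a locally invariant manifold with coordinates $\xi$, of class $C^8$ jointly in $(\xi,\mu)$. On it,*
$$\dot\xi=a_1\mu\xi+a_2N\xi^{\circ2}+\mathcal O(3).\tag{4.6}$$
*Every solution of (4.6) that stays in a fixed small neighbourhood of $0$ for $t\ge0$ gives an equilibrium.*

*Proof.* The deviations $y_{ij}^\pm$ obey (4.1) at level $k_j$, with $\kappa=\kappa_i^e\pm\kappa_i^o$. Linearise at $y=0$, $\mu=0$, and pass to the even and odd parts $(y_{ij}^+\pm y_{ij}^-)/2$.

The even parts form a closed system. An eigenvector with eigenvalue $\lambda\in i\mathbb R$ has components $\kappa_i^e(\lambda-\mathcal L_j)^{-1}\mathfrak b_j$, where
$$(1-\Xi(\lambda))\,\kappa_i^e=\eta\,(T_1+T_2)(\lambda)\sum_{i'}\kappa_{i'}^e .$$
Our choice of $\eta$ forces $\kappa^e=0$. So the centre subspace is contained in the odd subspace.

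On the odd subspace, the linearisation consists of $n$ copies of $\hat{\mathcal L}+\hat{\mathfrak b}\,\mathcal C$. Here $\hat{\mathcal L}=\mathcal L_1\oplus\mathcal L_2$, $\hat{\mathfrak b}=(\mathfrak b_1,\mathfrak b_2)$ and $\mathcal C(y_1,y_2)=\sum_jc_j\mathcal My_j$. With $\mathcal R=(\lambda-\hat{\mathcal L})^{-1}$, the resolvent of one copy is
$$\mathcal R+\frac{\mathcal R\hat{\mathfrak b}\,\mathcal C\mathcal R}{1-\Theta(\lambda)} .$$
Its only pole on $i\mathbb R$ is a simple pole of rank one at $0$. The centre subspace is therefore the kernel. It consists of the vectors $y_{ij}^\pm=\pm\xi_i\phi_j$, where $\phi_j=-\mathcal L_j^{-1}\mathfrak b_j$ and $\mathcal M\phi_j=f_j'$.

Theorem A.1 and Lemma A.2 give a centre manifold. Since $f_1'\ne0$, we may use $\xi$ as coordinates on it. There,
$$y_{ij}^\pm=\pm\xi_i\phi_j+\mathcal O(2),\qquad\kappa_i^e\pm\kappa_i^o=\pm\xi_i+\mathcal O(2),\qquad\dot\xi=\mathcal O(2),$$
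and hence $\dot y_{ij}^\pm=\pm\dot\xi_i\phi_j+\mathcal O(3)$.

Apply the functional $\mathcal P_j=-\mathcal M\mathcal L_j^{-1}$ to (4.1):
$$\mathcal P_j\dot y=-\mathcal My+f_j'\kappa+\mathcal P_j\mathcal Q_j(y,\kappa).$$
Along the stationary solutions of a single sector, $y=\kappa\phi_j+O(\kappa^2)$ and $\mathcal My=f(k_j+\kappa)-f_j$. This identifies
$$\mathcal P_j\mathcal Q_j(\kappa\phi_j,\kappa)=\tfrac12f_j''\kappa^2+O(\kappa^3).$$
Also $\mathcal P_j\phi_j=-T_j'(0)$. On the centre manifold we therefore have
$$\mp T_j'(0)\dot\xi_i=-(e_{ij}\pm o_{ij})+f_j'(\kappa_i^e\pm\kappa_i^o)+\tfrac12f_j''\xi_i^2+\mathcal O(3).$$
Adding and subtracting the equations for the two signs gives
$$e_{ij}-f_j'\kappa_i^e=\tfrac12f_j''\xi_i^2+\mathcal O(3),\qquad-T_j'(0)\dot\xi_i=f_j'\kappa_i^o-o_{ij}+\mathcal O(3).$$
Multiply the second identity by $c_j$ and sum over $j$. Using $\sum_jc_jf_j'=1$, the definition (4.5), the first identity, and $o_{i1}=f_1'\xi_i+\mathcal O(2)$, we find
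$$-\Theta'(0)\dot\xi=f_1'\mu\xi+\tfrac12f_1''N\xi^{\circ2}+\mathcal O(3).$$
This is (4.6), since $\Theta'(0)f_1'f_1''\ne0$.

Small solutions of (4.6) lift to solutions of (2.2), (2.3) whose deviations are small in $\mathcal Z^2$. Their densities $U'$ are positive, and $V$ is recovered as in Section 2.2. So they are equilibria. ∎

#### Proof of the dichotomy

*Proof of Theorem 3.4.* (1) ⇒ (2). Let $M\ne\tilde M$ be the productivity vectors of two steady states, and let $\ell$ maximise $|\log(M_\ell/\tilde M_\ell)|$. Then $k_\ell\ne\tilde k_\ell$, so row $\ell$ of $S$ is non-zero and both spillovers are positive. Since $S\ge0$,
$$|\log k_\ell-\log\tilde k_\ell|\le|\log f(k_\ell)-\log f(\tilde k_\ell)| .$$
If $\mathcal E\le1$, then $kf'/f$ must be identically $1$ or identically $-1$ between $k_\ell$ and $\tilde k_\ell$. By analyticity, $f(k)=Ck^{\pm1}$ for all $k>0$. This contradicts $1/2\le f\le1$.

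(2) ⇒ (3). Translate $K$ so that it does not contain the origin. Extend $X$ so that it vanishes near the origin, and approximate it in $C^1$. We may thus assume that $X$ is a polynomial field with $X(0)=0$.

By the identity $4uv=(u+v)^2-(u-v)^2$, we can compute $X$ by a finite sequence of assignments
$$\zeta_l=G_l(x,\zeta_1,\dots,\zeta_{l-1}),\qquad l=1,\dots,r.$$
Each $G_l$ is a linear combination of its arguments and their squares, and the last $d$ values are the components of $X(x)$. Let $\Pi\zeta$ denote these last $d$ entries, and consider
$$\dot x=\epsilon\,\Pi\zeta,\qquad\dot\zeta=-\zeta+G(x,\zeta).\tag{4.7}$$
With $n=d+r$ and $\hat\xi=(x,\zeta)$, the right-hand side has the form $(J_0+\epsilon J_1)\hat\xi+N_0\hat\xi^{\circ2}$.

Fix $\nu>0$ so small that $N=\nu N_0/a_2$ is allowed in Proposition 4.3. Put
$$\mu=\nu\epsilon^2(J_0+\epsilon J_1)/a_1,\qquad\xi=\epsilon^2\hat\xi,\qquad\hat t=\nu\epsilon^2t .$$
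On any bounded set of $\hat\xi$ and for small $\epsilon$, equation (4.6) becomes (4.7) plus $\epsilon^2$ times a $C^5$ function of $(\hat\xi,\epsilon)$.

At $\epsilon=0$, the equation $\zeta=G(x,\zeta)$ defines a graph $\zeta=h_0(x)$ with $\Pi h_0=X$. The matrix $-I+D_\zeta G$ is triangular, with all eigenvalues equal to $-1$. By Theorem A.3 the graph persists over $K$ for small $\epsilon>0$. On it,
$$\frac{dx}{d\hat t}=\epsilon\tilde X(x),\qquad\|\tilde X-X\|_{C^1(K)}=O(\epsilon).$$
Let $\Gamma$ be the lift of this graph to the centre manifold, and list the sectors $(i,1,+)$, $i\le d$, first. Since $M_{i1}^+=f_1+f_1'\epsilon^2x_i$, Definition 3.2 holds with $\delta=f_1'\epsilon^2$ and $\tau=\nu\epsilon^3$. Undoing the translation changes only the constants $a_i$ in that definition.

(3) ⇒ (1). Take $d=1$ and $X(x)=1/4-x^2$. Any nearby field has two zeros, and $\Gamma$ maps them to distinct steady states.

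For the last assertion, choose $X$ with many hyperbolic zeros, with a hyperbolic periodic orbit, or with a suspended horseshoe in the interior of $K$. Each of these persists under small $C^1$ perturbations, and $\Gamma$ is continuous and injective. ∎

### 4.2. Parameter effects

*Proof of Theorem 3.5.* The scaled discount rate does not depend on $\gamma$. As $\gamma\to1$, we have $q\to\infty$ and
$$\beta\to\beta_1=\frac{2\bar z^{1+\alpha}B^{1-\alpha}}{w\sigma^2}.$$
Put $\Phi(k)=\beta_1\max_z\varphi^k$, so that $\sup_k\Phi=w_c/w$. The proof of Proposition 3.7, with $g=0$ and $\beta=1$, shows that $\{(\varphi^k)'>0\}=[0,z^*)$ and that $\varphi^k$, $k\varphi^k$ and $(\varphi^k)'$ are at most $1$.

*Step 1: research vanishes where $\Phi<1$.* Suppose $\Phi(k)\le1-\epsilon$ with $0<\epsilon<1$. Then $P=(1+\epsilon)\beta_1\varphi^k\le1-\epsilon^2$, and for $\gamma$ near $1$,
$$\mathcal N_k[P]=\big((1+\epsilon)\beta_1-\beta\big)\alpha z^{\alpha-1}-g(P)P'\ge\tfrac12\alpha\epsilon\beta_1-2\beta_1(1-\epsilon^2)^q\ge0 .$$
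So $p^k\le1-\epsilon^2$. Hence $g(p^k)$ and $g'(p^k)$ tend to zero, uniformly in $z$ and in all such $k$.

If $w>w_c$, this applies to all $k$ with a single $\epsilon$. By (4.3) and (4.4),
$$k|f'(k)|\le(1+o(1))\int m^k\,(f(k)-z/2)\,dz=\big(\tfrac12+o(1)\big)f(k)$$
uniformly in $k$. This proves the second assertion.

*Step 2: low productivity levels empty where $\Phi>1$.* Suppose $\Phi(k)>1$. We claim that $\int g(p^k)\to\infty$. Otherwise this integral is bounded along a subsequence, and then $\int H(p^k)\le\beta(q+1)^{-1}\int g(p^k)\to0$. By (3.2), a further subsequence of $p^k$ converges uniformly. The limit solves the linear equation in distributions, so it equals $\beta_1\varphi^k$. That function exceeds $1$ on an interval, which forces $\int g(p^k)\to\infty$, a contradiction.

Here $\beta_1>1$. Let $\delta=1/(4\beta_1)$. By (3.2), $p^k\le1$ outside $[\delta,1-\delta]$ for $\gamma$ near $1$. So $m^k(\delta)/m^k(1-\delta)\to0$. Since $m^k$ is increasing and $m^k(1-\delta)\le1/\delta$, the mass of $[0,\delta]$ tends to zero.

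Let $F_x(k)$ be the mean of the density proportional to $e^{kz}$ on $[x,1]$. As $m^ke^{-kz}$ is non-decreasing,
$$\liminf_{\gamma\to1}f(k)\ge F_\delta(k)\quad\text{if }\Phi(k)>1 .$$
By Step 1, on the other hand, $f(k)\to F_0(k)$ if $\Phi(k)<1$.

*Step 3: the jump.* The maximum of $\varphi^k$ is non-degenerate. Otherwise, differentiating its equation would give $(\varphi^k)'''(z^*)>0$, and $(\varphi^k)'$ would be positive just to the right of $z^*$. The implicit function theorem now shows that $\Phi$ is analytic. Also $\Phi(k)\to0$ as $k\to\infty$.

If $w<w_c$, then $k_c=\sup\{k:\Phi(k)>1\}$ lies in $(0,\infty)$. By analyticity there are $k_-<k_c<k_+$, arbitrarily close to $k_c$, with $\Phi(k_-)>1>\Phi(k_+)$. Since $F_\delta(k_c)>F_0(k_c)$, we can choose them so that $k_-F_\delta(k_-)>k_+F_0(k_+)$. For all $\gamma$ near $1$, Step 2 gives $k_-f(k_-)>k_+f(k_+)$. Thus $(kf)'<0$ somewhere, and at that point $kf'/f<-1$. ∎

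**Remark 4.4.** The proof identifies the mechanism as free riding. Near $k_c$, a small extra spillover makes firms almost abandon research, and the receiving sector becomes less productive. A positive link then acts as a strong negative one.

## 5. Conclusion and future research

With a fixed price index and $\gamma\le1/2$, the stationary model of [3] describes the long run of every equilibrium on every network. For general parameters, a failure of stationary uniqueness on one network implies periodic and chaotic equilibria on others. This occurs for $w<w_c$ when the returns to labour are nearly linear.

We have not decided whether cycles can exist when $\gamma>1/2$ and $\mathcal E\le1$. Theorem 3.3 does not assert that the path from given initial distributions is unique. The fluctuations in Theorem 3.4 are small and slow, they occur on specially designed networks, and we do not claim that they attract nearby initial distributions. It would be useful to treat the endogenous price index used in the simulations of [3], and to estimate $\mathcal E$ for calibrated parameters.

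## Appendix A. Invariant manifolds

**Theorem A.1** ([15]; [11, Chapter 2]). *Let $\mathbf Z\subset\mathbf Y\subset\mathbf X$ be continuously embedded Banach spaces, and let $\mathbf L:\mathbf Z\to\mathbf X$ be bounded. Let $\mathbf R(y,\mu)$ be a $C^r$ map, $2\le r<\infty$, from a neighbourhood of $0$ in $\mathbf Z\times\mathbb R^s$ to $\mathbf Y$, with $\mathbf R(0,\mu)=0$ and $D_y\mathbf R(0,0)=0$. Suppose that the spectrum of $\mathbf L$ in some strip around $i\mathbb R$ consists of finitely many imaginary eigenvalues of finite algebraic multiplicity, with spectral projection $\mathbf P$. Suppose also that, for some $\nu>0$ and all real $\omega$ of large modulus,*
$$\|(i\omega-\mathbf L)^{-1}\|_{\mathbf X\to\mathbf X}\le C|\omega|^{-1},\qquad\|(i\omega-\mathbf L)^{-1}\|_{\mathbf Y\to\mathbf Z}\le C|\omega|^{-\nu}.\tag{A.1}$$
*Then there is a $C^r$ map $\Psi(y_0,\mu)\in(I-\mathbf P)\mathbf Z$, defined near $0$ in $\mathbf P\mathbf X\times\mathbb R^s$, with $\Psi(0,\mu)=0$ and $D\Psi(0,0)=0$. For small $\mu$, every small solution of*
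$$\dot y_0=\mathbf Ly_0+\mathbf P\mathbf R(y_0+\Psi(y_0,\mu),\mu)$$
*gives a solution $y=y_0+\Psi(y_0,\mu)$ of $\dot y=\mathbf Ly+\mathbf R(y,\mu)$.*

**Lemma A.2.** *Let $\mathbf Z,\mathbf Y,\mathbf X$ be the same finite power of the spaces $\mathcal Z,\mathcal Y,\mathcal X$ of Section 4.1. Let $\mathbf L=\mathbf L_0+\mathbf K$, where $\mathbf L_0$ is diagonal with entries $\pm\partial_z^2$ and $\mathbf K:\mathbf Z\to\mathbf Y$ is bounded. Then $\mathbf L$ satisfies the hypotheses of Theorem A.1.*

*Proof.* Since $\vartheta/2<1/2$, the norm of $\mathcal Y$ can be computed from sine series. Hence $\mathcal R_0=(i\omega-\mathbf L_0)^{-1}$ is uniformly bounded from $\mathbf X$ to $\mathbf Z$, and has norm $O(|\omega|^{-\vartheta/4})$ from $\mathbf Y$ to $\mathbf Z$. For large $|\omega|$, a Neumann series in $\mathbf Z$ shows that
$$(i\omega-\mathbf L)^{-1}=(I-\mathcal R_0\mathbf K)^{-1}\mathcal R_0$$
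obeys the same bounds. The first bound in (A.1) follows from $i\omega(i\omega-\mathbf L)^{-1}=I+\mathbf L(i\omega-\mathbf L)^{-1}$. That bound confines the spectrum in $|\operatorname{Re}\lambda|\le1$ to a bounded set. As the resolvent is compact, this part of the spectrum consists of finitely many eigenvalues of finite multiplicity. ∎

**Theorem A.3** ([10]). *Consider $\dot x=\epsilon F(x,\zeta,\epsilon)$, $\dot\zeta=G(x,\zeta,\epsilon)$, with $F$ and $G$ of class $C^5$. Suppose that $h_0$ is smooth and $G(x,h_0(x),0)=0$ near a closed ball $K$, and that all eigenvalues of $D_\zeta G(x,h_0(x),0)$ have negative real part. Then there is a $C^2$ function $h$ on $K\times[0,\epsilon_0)$, for some $\epsilon_0>0$, such that $h(\cdot,0)=h_0$ and the vector field is tangent to each graph $\zeta=h(x,\epsilon)$.*
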